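\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,booktabs}
\usepackage[round]{natbib}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\T}{\mathrm T}
\newcommand{\nf}[1]{\|#1\|_{\mathrm F}}
\newcommand{\nop}[1]{\|#1\|_{\mathrm{op}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Minimax and Polynomial-Time Rates for Sparse Kronecker-Structured Regression under Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study trace regression whose coefficient is a sum of $K$ Kronecker products of $s$-sparse factors with $d$ entries. The predictors have $2+2\lambda$ moments and the noise has $1+\epsilon$ moments. Zhang, Fan, Zhang and Wang (2025) obtained the error $\sqrt{sK}(\log d/n)^{\epsilon/(1+\epsilon)}$. We give a polynomial-time estimator with error $(D/n)^{\epsilon/(1+\epsilon)}$, where $D\asymp sK+s\log(ed/s)$, and show that this is the minimax rate. The estimator does not know $\epsilon$. With three predictor moments, its sample size is linear in $D+H$ up to logarithms, where $H=\min(s^2,s\sqrt d,Kd)$. The minimax rate requires a signal strength condition. Without that condition, the same estimator has error $\{(D+H)/n\}^{\epsilon/(1+\epsilon)}$ up to logarithms, and under the bipartite planted clique conjecture no efficient estimator does better by a power of $n$. With fewer than three predictor moments, we obtain the same rates from a larger sample, and slower rates from a sample of linear size.
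\end{abstract}

\section{Introduction}

\subsection{Kronecker Structure and the Price of Heavy Tails}

Consider $n$ independent, identically distributed observations from the model
\begin{equation}\label{eq:model}
Y_i=\ip{X_i}{\Theta_*}+E_i,\qquad \Theta_*=\sum_{k=1}^K A_k\otimes B_k .
\end{equation}
Each $A_k$ has $d_1$ entries, and all the $A_k$ vanish outside a common set of $s_1$ positions. The same holds for the $B_k$ with $d_2$ and $s_2$. A rearrangement $\mathcal P$ of the entries \citep{cai2022} turns $\Theta_*$ into the $d_1\times d_2$ matrix $M_*=\sum_k\mathrm{vec}(A_k)\mathrm{vec}(B_k)^\top$. This matrix has rank at most $K$, at most $s_1$ nonzero rows and at most $s_2$ nonzero columns. Let $\sigma_1\ge\dots\ge\sigma_K$ be its singular values, and put $s=\max(s_1,s_2)$ and $d=\max(d_1,d_2)$.

Suppose the predictors have $2+2\lambda$ moments and the noise has $1+\epsilon$ conditional moments. Write $\gamma=\epsilon/(1+\epsilon)$ and $\epsilon_0=\min(\epsilon,\lambda)$. With the moment constants held fixed, the main result of \citet[Theorem 3]{zhang2025} is
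\begin{equation}\label{eq:old}
\nf{\widehat\Theta-\Theta_*}\lesssim\sqrt{sK}\Big(\frac{\log d}{n}\Big)^{\gamma}
\quad\text{when}\quad
n\gtrsim\Big\{\frac{s_1s_2(1+\|\Theta_*\|_1)^2}{\sigma_K^2}\Big\}^{\frac{1+\epsilon_0}{2\epsilon_0}}\log d .
\end{equation}
The factor $\sqrt K$ appears in their proof, and we have expanded the constant in their sample size condition using their Proposition 1.

We improve both parts of \eqref{eq:old}. The results depend on two dimensions,
\[
D=\sum_{j=1}^2s_j\Big\{K+\log\frac{ed_j}{s_j}\Big\},\qquad
H=\min\big\{s_1s_2,\ s_1\sqrt{d_2},\ s_2\sqrt{d_1},\ K\sqrt{d_1d_2}\big\}.
\]
The first measures the statistical difficulty of the problem, and the second its computational difficulty.

\subsection{Contributions}

\begin{itemize}
\item[1.] \textit{The Minimax Rate.} Under the moment assumptions behind \eqref{eq:old}, a polynomial-time estimator has error $(D/n)^\gamma$ (Theorem \ref{thm:main}), and this is optimal up to a constant (Theorem \ref{thm:minimax}). The gain over \eqref{eq:old} is at least of order $(sK)^{1/2-\gamma}$, so the earlier rate is not minimax when $\epsilon<1$.

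\item[2.] \textit{Linear Sample Size and Weak Signals.} For $\lambda\ge1/2$ it suffices that $n\gtrsim(D+H)(1+1/\sigma_K)^{1/\gamma}$, up to logarithms. No power of $\|\Theta_*\|_1$ or of the condition number appears. Our bound also covers singular values that are arbitrarily small. For every $\lambda>0$, a sample of size about $D+H$ already gives a polynomial rate.

\item[3.] \textit{The Polynomial-Time Rate.} For $\lambda\ge1/2$, the worst-case error of the estimator is $\{(D+H)/n\}^\gamma$ up to logarithms. A reduction from bipartite planted clique shows that this is optimal among efficient estimators up to $n^{o(1)}$, for every $\epsilon$ and every rank (Theorem \ref{thm:hard}).
\end{itemize}

For example, take $K=1$, $s_1=s_2$, $\epsilon=\lambda=1/2$, and unit factors whose nonzero entries are equal. Up to logarithms, \eqref{eq:old} needs $s^6$ observations and gives the error $s^{1/2}n^{-1/3}$. We need at most $\min(s^2,d)$ observations and obtain $s^{1/3}n^{-1/3}$.

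\subsection{Related Literature}

\textit{Sparse and Low-Rank Matrices.} Even for Gaussian measurements, combinations of convex penalties need about $\min(s^2,Kd)$ observations \citep{oymak2015}. \citet{lee2018} use fewer when the factors have dominant entries. \citet{foucart2020} study this class through approximate projections in the sense of \citet{hegde2015}, and our screening rules are statistical versions of such projections. Our refinement adapts the two-way thresholding that \citet{yang2016} developed for Gaussian denoising. Thresholding at an enlarged model size comes from \citet{jain2014}.

\textit{Robust Estimation.} The exponent $\gamma$ appears in \citet{sun2020}. Descent with robust gradients is studied by \citet{prasad2020}. Under our moment conditions, \citet{zhang2024,zhang2025} and \citet{zhou2026} robustify the gradient one coordinate at a time. The closest result on sharp dimension dependence is that of \citet{tajdini2026}. For unstructured regression with four predictor moments, they prove the minimax rate $(\text{dimension}/n)^\gamma$ and adapt to $\epsilon$ by pruning residuals at an empirical quantile. Our threshold is chosen in the same way. Their reduction calls a finite-variance regression routine, and we know of no efficient routine with the required guarantees for \eqref{eq:model}. We use the mean estimator of \citet{dkp2020} as a subroutine. Our spectral step combines eigenvalue truncation \citep{minsker2018}, removal of the noise bias from a Gram matrix \citep{florescu2016}, and recursive reduction of the scale \citep{kamath2019}.

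\textit{Computational Barriers.} We use the Gaussianization and cloning devices of \citet{ma2015} and \citet{bbh2018}, and the bipartite conjecture as in \citet{bb2020}. Our reduction adds two steps. It puts the signal on rare large responses while keeping the regression function exactly linear, and it passes from one planted block to higher rank.

Table \ref{tab} compares the guarantees.

\begin{table}[h]
\centering\small
\caption{Guarantees when $\sigma_K$ and the noise level are of order one. Sample sizes omit logarithms.}\label{tab}
\begin{tabular}{llll}
\toprule
Result & Predictor moments & Error & Sample size\\
\midrule
\citet{zhang2025} & more than 2 & $\sqrt{sK}(\log d/n)^\gamma$ & $(s_1s_2\|\Theta_*\|_1^2)^{(1+\epsilon_0)/(2\epsilon_0)}$\\
\citet{tajdini2026} & 4 & $(d_1d_2/n)^\gamma$ & at least $d_1d_2$\\
Theorem \ref{thm:main} & 3 & $(D/n)^\gamma$ & $D+H$\\
Theorem \ref{thm:main} & between 2 and 3 & $(D/n)^\gamma$ & $D^{(1+\lambda)/(2\lambda)}+H$\\
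Theorem \ref{thm:main} & between 2 and 3 & $(D/n)^{\gamma/(2-2\lambda)}$ & $D+H$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notations and Outline}

We write $\nf\cdot$, $\nop\cdot$ and $\|\cdot\|_1$ for the Frobenius, spectral and entrywise $\ell_1$ norms, and $\T(x,\tau)=\mathrm{sgn}(x)\min(|x|,\tau)$. The orthogonal projector onto a subspace, or onto a set of coordinates, $S$ is $P_S$. We may assume $K\le\min(s_1,s_2)$. Let $\cM_c$ be the set of $d_1\times d_2$ matrices with rank at most $cK$, at most $cs_1$ nonzero rows and at most $cs_2$ nonzero columns. A rule that is asked to keep more rows, columns or eigenvectors than exist keeps all of them. Unless stated otherwise, the constants $C,c,C_0,C_1,\dots$ and those in $\lesssim$ depend only on $\alpha,\beta,\lambda,M_x$ in Assumption \ref{as:mom}. Running times are counted in real arithmetic with access to Gaussian random numbers.

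Section \ref{sec:step} analyzes one gradient step, and Section \ref{sec:screen} constructs the screening rules. Section \ref{sec:main} contains the main theorem and the lower bounds. Section \ref{sec:end} concludes, and the proofs are in the appendices.

\section{Screened Robust Gradient Descent}\label{sec:step}

\subsection{Problem Formulation}

Put $Z_i=\mathcal P(X_i)$, so that $Y_i=\ip{Z_i}{M_*}+E_i$ with $M_*\in\cM_1$.

\begin{assumption}[Moment Conditions]\label{as:mom}
There are $\epsilon,\lambda\in(0,1]$ and positive $\alpha,\beta,M_x,\sigma_e$ such that, whenever $\nf V=1$,
\[
\alpha\le\E\ip ZV^2\le\beta,\qquad \E|\ip ZV|^{2+2\lambda}\le M_x .
\]
Moreover, $\E[EZ]=0$ and $\E[|E|^{1+\epsilon}\mid Z]\le\sigma_e^{1+\epsilon}$ almost surely.
\end{assumption}

These are the conditions of \citet{zhang2025}, with the orthogonality of the noise made explicit and without centering of the predictors. We rescale $Z$ so that $\beta=1$. The unknown operator $\Sigma V=\E[\ip ZVZ]$ then has spectrum in $[\alpha,1]$. Set
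\[
q=\min(2+2\lambda,3),\qquad \zeta=\frac{q}{2q-4},
\]
so that $\zeta=(1+\lambda)/(2\lambda)$ when $\lambda<1/2$. For a current iterate $M$, write $\Delta=M_*-M$ and $\rho=\nf\Delta$.

\subsection{Motivation: The Cost of Entrywise Truncation}

Truncating each entry of a gradient creates a separate bias in each entry. Summing $sK$ such biases produces the factor $\sqrt{sK}$ in \eqref{eq:old}. Clipping the scalar residual at $\tau$ instead gives a noise bias of order $\sigma_e^{1+\epsilon}\tau^{-\epsilon}$ in Frobenius norm, whatever the dimension.

The clipped gradient has directional variance of order $\sigma_e^{1+\epsilon}\tau^{1-\epsilon}+\tau^{4-q}\rho^{q-2}$. When $q=3$ and $\rho$ equals the bias, the two terms coincide. This explains the role of three moments below. It remains to locate the useful part of the gradient from a variance bound alone. The population gradient $\Sigma\Delta$ need be neither sparse nor of low rank, so we only try to preserve its inner product with $\Delta$.

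\subsection{Algorithm: Clipping, Screening, and Averaging}

A step has a batch size $m$, a dimension parameter $N$ and an integer confidence parameter $\ell$, where
\begin{equation}\label{eq:params}
6\le\ell\le N,\qquad m\ge C_0N .
\end{equation}
The fraction of residuals to be clipped is
\[
p=p(N,m)=\begin{cases}N/m,&m\ge C_0N^\zeta,\\ (N/m)^{1/(4-q)},&\text{otherwise.}\end{cases}
\]
For $\lambda\ge1/2$ the two cases agree. We write $\mathrm{Mean}_\ell$ for the robust mean estimator of Lemma \ref{lem:mean}.

\begin{algorithm}[h]
\caption{$\mathrm{Step}(M;m,N,\ell,\text{rule})$, using five fresh batches of size $m$}\label{alg:step}
\textit{1. Clipping.} Let $\tau$ be the $\lceil pm\rceil$-th largest of the values $|Y_i-\ip{Z_i}M|$ in batch 1. On the other batches, form $g_i=\T(Y_i-\ip{Z_i}M,\tau)Z_i$.\\
\textit{2. Screening.} Apply the rule to batches 2--4 to get an orthogonal projector $\Pi$ on $\mathbb R^{d_1\times d_2}$.\\
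\textit{3. Averaging.} On batch 5, compute $\widehat G=\mathrm{Mean}_\ell(\Pi g_1,\dots,\Pi g_m)$ within the range of $\Pi$.\\
\textbf{Return} $M+\widehat G$.
\end{algorithm}

After a step we may apply the thresholding operator $\cH_c$. It keeps the $cs_1$ rows of largest norm, then the $cs_2$ columns of largest norm, and then takes a best approximation of rank $cK$. Its values lie in $\cM_c$. Fix an integer $C_1\ge2$ with $\{1+(C_1-1)^{-1/2}\}^3\le1+\alpha/4$.

\subsection{Computational Convergence Analysis}

\begin{definition}[Stable Batch]
Random matrices $g_1,\dots,g_m$ form a $(G,v)$-batch if there are $g_i^\circ$ such that the pairs $(g_i,g_i^\circ)$ are i.i.d., $\Prob(g_i\ne g_i^\circ)\le1/m$, $\E g_i^\circ=G$, and $\mathrm{Var}\ip{g_i^\circ}V\le v\nf V^2$ for all $V$.
\end{definition}

A linear map $L$ of norm at most one sends a $(G,v)$-batch to an $(LG,v)$-batch.

\begin{proposition}[Stability of Clipped Gradients]\label{prop:clip}
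For every $\theta>0$ there is $C$ such that the following holds for all large enough $C_0$. Fix $M$ and assume \eqref{eq:params}. With probability at least $1-2e^{-\ell/6}$ over batch 1, there are $G$ and $v$ such that, given batch 1, each later batch is a $(G,v)$-batch, $\nf G\le\tau\le m\sqrt v$, and
\begin{equation}\label{eq:stab}
\nf{G-\Sigma\Delta}+\nu\le\theta\rho+C\sigma_ep^\gamma,\qquad\text{where }\nu=\sqrt{vN/m}.
\end{equation}
\end{proposition}

\begin{definition}[Accurate Screening]
Let $\theta_0=\alpha^2/256$ and $h\ge0$. A projector $\Pi$ is $h$-accurate, with constant $C_4\ge1$, if
\[
\mathrm{rank}\,\Pi\le C_4N\qquad\text{and}\qquad\ip\Delta{G-\Pi G}\le(\theta_0\rho+h)\nf G+C_4\rho\nu .
\]
\end{definition}

\begin{theorem}[One-Step Contraction]\label{thm:step}
Given $C_4$, let $C_0$ be large enough. Fix $M$ and assume \eqref{eq:params}. Outside an event of probability $4e^{-\ell/6}$, the following holds for every $h$ for which $\Pi$ is $h$-accurate. Both $M^+=M+\widehat G$ and $M^+=\cH_{C_1}(M+\widehat G)$ satisfy
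\[
\nf{M^+-M_*}\le(1-\alpha/2)\rho+C(\sigma_ep^\gamma+h).
\]
\end{theorem}

\section{Sparsity and Screening}\label{sec:screen}

\subsection{Global and Local Screening Rules}

\textbf{The global rule} maintains projectors $P$ on $\mathbb R^{d_1}$ and $Q$ on $\mathbb R^{d_2}$, both initially the identity, and returns $\Pi G=PGQ$. Let $a$ and $b$ be their current ranks. Each of the following moves uses one fresh batch of the matrices $Pg_iQ$, viewed as $a\times b$ matrices. Here $C_2$ and $C_3$ are large integers, and observations left over after forming equal blocks are discarded.

\begin{itemize}
\item \textit{Row} (used when $P=I$). Split the batch into $C_3\ell$ pairs of blocks, and denote the block means in a pair by $W,W'$. Score row $j$ by the median over pairs of $(WW'^\top)_{jj}$. Let $P$ project onto the $C_2s_1$ rows of highest score.
\item \textit{Column} (used when $Q=I$). Do the same for columns, keeping $C_2s_2$ of them.
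\item \textit{Spectral.} Split the batch into $\ell$ rounds of $C_3\ell$ pairs of blocks, and let $U_0=\{0\}\subset\mathbb R^a$. In round $t=0,\dots,\ell-1$, multiply the block means on the left by $P_{U_t^\perp}$. For each pair, form $S=(WW'^\top+W'W^\top)/2$ as an operator on $U_t^\perp$. Apply $\T(\cdot,32\Lambda_t)$ to its eigenvalues, where $\Lambda_t=2^{-t}\tau^2$. Average over pairs, and add the leading $C_2K$ eigenvectors to $U_t$ to obtain $U_{t+1}$. At the end, let $P$ project onto $U_\ell$.
\end{itemize}

If $H=s_1s_2$, we apply the Row move to the single column $\mathrm{vec}(g_i)$ and let $\Pi$ keep the $C_2s_1s_2$ entries of highest score. Otherwise, after transposing if necessary, one of these cases applies:
\begin{center}
\begin{tabular}{lll}
(i) & $H=K\sqrt{d_1d_2}$ and $d_1\le d_2$: & Spectral, Column;\\
(ii) & $H=s_1\sqrt{d_2}$ and $s_2\ge\sqrt{s_1d_2}$: & Row, Spectral, Column;\\
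(iii) & $H=s_1\sqrt{d_2}$ and $s_2<\sqrt{s_1d_2}$: & Row, Column, Spectral.
\end{tabular}
\end{center}

\textbf{The local rule} uses the column space $U$ and the row space $V$ of $M$. Estimate each row of $GP_V$, as a vector in $V$, by $\mathrm{Mean}_{\ell'}$ with $\ell'=\ell+\lceil\log(d_1/s_1)\rceil$. Let $S_1$ consist of the $C_2s_1$ rows of largest estimated norm together with the nonzero rows of $M$. Define a set $S_2$ of columns symmetrically, from $P_UG$. Return
\[
\Pi G=P_UGP_{S_2}+(P_{S_1}-P_U)GP_V .
\]
This is an orthogonal projector, because the vectors of $U$ are supported on $S_1$.

\subsection{Accuracy of the Screening Rules}

Put $D(\ell)=\sum_{j=1}^2s_j\{K+\ell+\log(d_j/s_j)\}$, so that $D(1)=D$. Let $t_k=(\sum_{j>k}\sigma_j^2)^{1/2}$ and $\sigma_0=\infty$.

\begin{theorem}[Accuracy of Screening]\label{thm:screen}
There are $C_2,C_3,C_4$ such that the following holds for all large enough $C_0$. Let $M\in\cM_{C_1}$, assume \eqref{eq:params}, and fix a first batch in the event of Proposition \ref{prop:clip}. Each statement below holds with probability at least $1-Ce^{-\ell/6}$.
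\begin{itemize}
\item[(a)] If $\ell\ge5\log(md)$ and $N=\{H+K(s_1+s_2)\}\ell^2$, the global rule is $0$-accurate.
\item[(b)] If $N=D(\ell)$, the local rule is $(\rho^2/\sigma_k+t_k)$-accurate for every $k\ge0$ with $\sigma_k>0$.
\end{itemize}
\end{theorem}

\section{Application to Matrix Trace Regression}\label{sec:main}

\subsection{The Estimator and Its Convergence Rate}

Given a number of iterations $J$ and a failure probability $\delta$, define, for $1\le i\le J$,
\[
\begin{aligned}
m_0&=\lfloor n/(30J)\rfloor,&\ell_0&=\lceil C_5\log(nd/\delta)\rceil,&N_0&=\{H+K(s_1+s_2)\}\ell_0^2,\\
m_i&=m_0+\lfloor n/(40i^2)\rfloor,&\ell_i&=\lceil C_5\log(2i/\delta)\rceil,&N_i&=D(\ell_i).
\end{aligned}
\]
The index $i$ counts down in Algorithm \ref{alg:main}. The last steps therefore use a constant fraction of the data, and sample splitting costs no logarithm in the minimax rate. The third phase protects against a refinement that fails because the signal is weak.

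\begin{algorithm}[h]
\caption{Three-phase estimator}\label{alg:main}
\textit{1. Initialization.} Start at $0$. Repeat $M\leftarrow\cH_{C_1}(\mathrm{Step}(M;m_0,N_0,\ell_0,\text{global}))$ $J$ times. Call the result $M^{(1)}$.\\
\textit{2. Refinement.} Start at $M^{(1)}$. For $i=J,\dots,1$, set $M\leftarrow\cH_{C_1}(\mathrm{Step}(M;m_i,N_i,\ell_i,\text{local}))$. Call the result $M^{(2)}$.\\
\textit{3. Aggregation.} Start at $M^{(1)}$. For $i=J,\dots,1$, set $M\leftarrow\mathrm{Step}(M;m_i,N_i,\ell_i,\Pi_0)$, where $\Pi_0$ is the fixed projector onto the span of $M^{(2)}-M^{(1)}$. Call the result $M^{(3)}$.\\
\textbf{Output} $\widehat\Theta=\mathcal P^{-1}(\cH_1(M^{(3)}))$.
\end{algorithm}

The algorithm uses $K,s_1,s_2$ and the predictor constants. It does not use $\Sigma$ or $\epsilon$. The noise level and the size of the signal matter only for the choice of $J$.

\begin{theorem}[Convergence of Matrix Trace Regression]\label{thm:main}
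Under Assumption \ref{as:mom}, the tuning constants and a constant $C$ can be chosen so that the following holds. Let $\delta\in(0,1/2]$ and $J\ge C\log(n+n\nf{\Theta_*}/\sigma_e)$. Put
\[
D_\delta=D(\log(e/\delta)),\qquad \bar H=J\{H+K(s_1+s_2)\}\log^2(nd/\delta),
\]
\[
r(N)=\begin{cases}\sigma_e(N/n)^{\gamma},&\text{if }\lambda\ge1/2\text{ or }n\ge C(JN)^{\zeta},\\ \sigma_e(N/n)^{\gamma/(2-2\lambda)},&\text{otherwise.}\end{cases}
\]
If $n\ge C\bar H$, then Algorithm \ref{alg:main} runs in time polynomial in $n$ and $d$, and with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\nf{\widehat\Theta-\Theta_*}\le C\,r(D_\delta)+C\min\bigg\{r(\bar H),\ \Big(\sum_{k:\ \sigma_k\le Cr(\bar H)}\sigma_k^2\Big)^{1/2}\bigg\}.
\end{equation}
In particular, the error is at most $Cr(D_\delta)$ if every nonzero singular value exceeds $Cr(\bar H)$.
\end{theorem}

\begin{remark}[Comparison]
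Take $\sigma_e\asymp1$. The bound \eqref{eq:main} becomes $C(D_\delta/n)^\gamma$ once $n\gtrsim\bar H(1+1/\sigma_K)^{1/\gamma}$ and, if $\lambda<1/2$, $n\gtrsim(J\bar H)^\zeta$. Since $H+K(s_1+s_2)\le3s_1s_2$ and $\|\Theta_*\|_1\ge\sigma_K$, the condition in \eqref{eq:old} implies both requirements up to logarithmic factors, among which we count $J$. At the confidence level $\delta=d^{-c}$ used in \eqref{eq:old}, our error is $\{s(K+\log d)/n\}^\gamma$. Even for $\epsilon=1$, the product $K\log d$ has become a sum.
\end{remark}

Asymmetry of the noise causes the slow exponents. \citet{shen2025} obtain parametric rates for robust losses with Gaussian predictors. The following version allows heavy-tailed predictors.

\begin{proposition}[Symmetric Noise]\label{prop:sym}
Suppose also that $E$ is symmetric given $Z$. If $p$ is replaced by a small enough constant, Theorem \ref{thm:main} holds with $r(N)=\sigma_e\sqrt{N/n}$ for all $\epsilon,\lambda\in(0,1]$.
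\end{proposition}

\subsection{Statistical and Computational Optimality}

The first term of \eqref{eq:main} cannot be improved at constant confidence, however strong the signal is, whenever it has the exponent $\gamma$.

\begin{theorem}[Minimax Lower Bound]\label{thm:minimax}
Let $2K\le\min(s_1,s_2)$, $n\ge D$ and $\varrho\ge0$. For every estimator there is a model satisfying Assumption \ref{as:mom} in which
\[
\Prob\big\{\nf{\widehat\Theta-\Theta_*}\ge c_\epsilon\sigma_e(D/n)^\gamma\big\}\ge1/4,
\]
where $c_\epsilon>0$ depends only on $\epsilon$. In this model $Z$ is standard Gaussian, $\E[E\mid Z]=0$, and $|\sigma_k-\varrho|\le\sigma_e(D/n)^\gamma$ for $1\le k\le K$.
\end{theorem}

For the second term we use a standard conjecture.

\begin{assumption}[Bipartite Planted Clique]\label{as:pc}
Let $d_1,d_2\to\infty$ be polynomially related, and let $a\le d_1^{1/2-c}$ and $b\le d_2^{1/2-c}$ for a fixed $c>0$. Under the null, a $d_1\times d_2$ matrix has independent Bernoulli$(1/2)$ entries. Under the alternative, a uniformly random $a\times b$ submatrix is set to one. No randomized polynomial-time test has error probabilities summing to less than $1/2$ for all large $d_1$.
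\end{assumption}

\begin{theorem}[Computational Lower Bound]\label{thm:hard}
Fix $\epsilon\in(0,1]$ and $c,\iota>0$. Let $K,s_j,d_j$ be efficiently computable functions of $n$ with $n^c\le s_j\le d_j\le n^{1/c}$ and $H\le n$. Consider the models satisfying Assumption \ref{as:mom} with $\sigma_e=\alpha=\lambda=1$, $\beta=2$ and $M_x=12$, in which $Z$ is centered and sub-Gaussian and $\E[E\mid Z]=0$. Under Assumption \ref{as:pc}, there is a sequence
\[
\rho_n\ge n^{-\iota}(H/n)^\gamma
\]
with the following property. No polynomial-time estimator achieves $\nf{\widehat\Theta-\Theta_*}\le\rho_n/100$ with probability at least $0.9$, for all large $n$, in all such models with $\nf{\Theta_*}=\rho_n$.
\end{theorem}

\begin{remark}[Optimality and Phase Transitions]
Let $\lambda\ge1/2$ and let the signal-to-noise ratio be polynomially bounded. In the range of Theorems \ref{thm:minimax} and \ref{thm:hard}, and under Assumption \ref{as:pc}, the best worst-case error attainable in polynomial time is $\sigma_e\{(D+H)/n\}^\gamma n^{o(1)}$. When $K=1$ and $H$ exceeds $D$ by a power of $n$, the signal condition of Theorem \ref{thm:main} is also necessary, up to $n^{o(1)}$, for attaining the minimax rate efficiently.
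\end{remark}

\section{Conclusion and Discussion}\label{sec:end}

With three predictor moments, the minimax rate is $(D/n)^\gamma$ for strong signals. The worst-case rate for efficient estimators is $\{(D+H)/n\}^\gamma$, up to subpolynomial factors and conditionally on Assumption \ref{as:pc}. One estimator attains both.

Several questions remain. For $\lambda<1/2$ and asymmetric noise, we do not know the best efficient rate when the sample is too small for the first case of $r(N)$. We do not claim optimality of the logarithms in $\bar H$, of the dependence on $\delta$, or of the signal threshold for growing $K$. The constants in the algorithm were chosen for the proofs, and we have not studied its numerical performance.

\appendix

\section{Computational Convergence}

\subsection{Stability of the Clipped Gradients}

\begin{proof}[Proof of Proposition \ref{prop:clip}]
Write $z=\ip Z\Delta$, so that the residual is $z+E$. Let $B=M_x^{1/(2+2\lambda)}$, and let $x=\ip ZV$ for an arbitrary $V$ with $\nf V=1$. Then $\|x\|_{L^q}\le B$ and $\|z\|_{L^q}\le B\rho$. Put
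\[
\omega=\sigma_ep^\gamma+\rho p^{1-2/q},
\]
and note that $N/m\le p\le C_0^{-1/2}$.

\medskip\noindent\textit{Step 1.} (The threshold)
We claim that, with probability at least $1-2e^{-pm/6}$,
\begin{equation}\label{eq:tau}
\Prob(|z+E|>\tau\mid\tau)\le4p\qquad\text{and}\qquad\tau\le4\omega/p .
\end{equation}
Let $\tau_-=\inf\{t\ge0:\Prob(|z+E|>t)\le4p\}$. Then $\Prob(|z+E|>\tau_-)\le4p\le\Prob(|z+E|\ge\tau_-)$. By Chernoff's bound, at least $2pm\ge\lceil pm\rceil$ absolute residuals reach $\tau_-$, except with probability $e^{-pm/2}$. In that case $\tau\ge\tau_-$.

Next let $\tau_+=\sigma_e(4/p)^{1-\gamma}+2\rho p^{-1/2}\le4\omega/p$. Markov's inequality gives $\Prob(|z+E|>\tau_+)\le p/2$. So fewer than $pm$ absolute residuals exceed $\tau_+$, except with probability $e^{-pm/6}$. In that case $\tau\le\tau_+$. This proves the claim, and $pm\ge\ell$. From now on fix $\tau$ satisfying \eqref{eq:tau}.

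\medskip\noindent\textit{Step 2.} (Bias)
Let $R=B\rho m^{1/q}$, $g^\circ=\T(z+E,\tau)Z\,1\{|z|\le R\}$ and $G=\E g^\circ$. Then $\Prob(g\ne g^\circ)\le1/m$, and $\ip GV\le\tau\E|x|\le\tau$. The event $\mathcal A=\{|z+E|>\tau\}\cup\{|z|>R\}$ has probability at most $5p$. We have $\E[(z+E)Z]=\Sigma\Delta$ and $\|Ex\|_{L^{1+\epsilon}}\le\sigma_e$. H\"older's inequality therefore gives
\[
|\ip{G-\Sigma\Delta}V|\le\E[(|z|+|E|)|x|1_{\mathcal A}]\le B^2\rho(5p)^{1-2/q}+\sigma_e(5p)^\gamma\lesssim\omega .
\]

\noindent\textit{Step 3.} (Variance)
Since $|\T(z+E,\tau)|\le\min(|E|,\tau)+\min(|z|,\tau)$ and $\E[|z|^{q-2}x^2]\le B^q\rho^{q-2}$, the quantity $\E\ip{g^\circ}V^2$ is at most
\[
v:=2\sigma_e^{1+\epsilon}\tau^{1-\epsilon}+2B^q\min(\tau,R)^{4-q}\rho^{q-2}+\tau^2/m^2 .
\]
The last term ensures $\tau\le m\sqrt v$. We have $\sigma_e^{1+\epsilon}\le\omega^{1+\epsilon}p^{-\epsilon}$ and $1/m\le N/m\le p$. By \eqref{eq:tau}, the first and last terms contribute $O(\omega^2)$ to $vN/m$.

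For the middle term there are two cases. If $m<C_0N^\zeta$, then $N/m=p^{4-q}$. Young's inequality gives, for any $\theta_1>0$,
\[
(N/m)\tau^{4-q}\rho^{q-2}\le(4\omega)^{4-q}\rho^{q-2}\le\theta_1\rho^2+C(\theta_1)\omega^2 .
\]
If $m\ge C_0N^\zeta$, then
\[
(N/m)R^{4-q}\rho^{q-2}=B^{4-q}Nm^{-1/\zeta}\rho^2\le B^{4-q}C_0^{-1/\zeta}\rho^2 .
\]
Choose $\theta_1$ small, and then $C_0$ so large that $C_0^{-1/\zeta}$ and $p^{1-2/q}$ are small. This gives \eqref{eq:stab}.
\end{proof}

\subsection{One-Step Contraction}

\begin{proof}[Proof of Theorem \ref{thm:step}]
Work on the event of Proposition \ref{prop:clip}, and on that of Lemma \ref{lem:mean} for batch 5 given the earlier batches. Let $w=\nf{G-\Sigma\Delta}+\nu$. Then $\nf G\le\rho+w$ and $\nf{\Delta-G}\le(1-\alpha)\rho+w$. If $\Pi$ is $h$-accurate, then $\nf{\widehat G-\Pi G}\le C\nu$ and
\[
\ip\Delta{G-\Pi G}\le(\theta_0\rho+h)(\rho+w)+C_4\rho w\le2\theta_0\rho^2+C(h+w)^2 .
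\]
Since $\nf{\Pi G}\le\nf G$, we have $\nf{\Delta-\Pi G}^2\le\nf{\Delta-G}^2+2\ip\Delta{G-\Pi G}$. As $2\sqrt{\theta_0}=\alpha/8$, it follows that
\[
\nf{\Delta-\widehat G}\le(1-7\alpha/8)\rho+C(h+w).
\]
Take $\theta=\alpha/(8C)$ in \eqref{eq:stab}. This proves the bound for $M+\widehat G$, with the factor $1-3\alpha/4$. By Lemma \ref{lem:ht}, thresholding multiplies the error by at most $1+\alpha/4$.
\end{proof}

\subsection{Accuracy of Screening}

\begin{proof}[Proof of Theorem \ref{thm:screen}(a)]
For each move, condition on the earlier batches. Let $\bar G=PGQ$ be the $a\times b$ mean of the current batch. By \eqref{eq:few}, we may assume that at most $\ell$ of its observations differ from their versions $g_i^\circ$. We compute moments for the $g_i^\circ$ and then allow $\ell$ pairs of blocks to be arbitrary.

\medskip\noindent\textit{Step 1.} (Row and Column moves)
The block means have covariance at most $wI$, with $w\lesssim v\ell/m$. Let $y_j$ be the squared norm of row $j$ of $\bar G$. Then $(WW'^\top)_{jj}$ has mean $y_j$ and variance at most $2wy_j+w^2b$. By Chebyshev's inequality, with probability at least $15/16$,
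\[
|(WW'^\top)_{jj}-y_j|\le4\sqrt{2wy_j+w^2b}\le y_j/2+u,\qquad u=20w\sqrt b .
\]
For large $C_3$, Hoeffding's inequality shows that this holds for more than three quarters of the pairs, except with probability $e^{-\ell}$. After $\ell$ pairs are changed, it still holds for the median.

Take a union bound over the rows and apply Lemma \ref{lem:select} with $F=\emptyset$. Every discarded row has $y_j\le8\nf G^2/(C_2s_1)+4u$. Since $\Delta$ has at most $(C_1+1)s_1$ nonzero rows, the discarded part $\bar G_-$ of $\bar G$ satisfies
\begin{equation}\label{eq:move}
\ip\Delta{\bar G_-}\le\rho\big\{C'\nf G^2/C_2+C\chi v/m\big\}^{1/2}
\end{equation}
with cost $\chi=s_1\sqrt b\,\ell$. Here $C'$ depends only on $C_1$. The Column move has cost $\chi=s_2\sqrt a\,\ell$. The entrywise version has cost $\chi=s_1s_2\ell$, since $\Delta$ has at most $(C_1^2+1)s_1s_2$ nonzero entries.

\medskip\noindent\textit{Step 2.} (One spectral round)
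Now the block means have covariance at most $wI$ with $w\lesssim v\ell^2/m$. If $\tau=0$, then $G=0$ and there is nothing to prove. Put $G_t=P_{U_t^\perp}\bar G$ and
\[
\Lambda_*=4\nf G^2/(C_2K)+w(a+\sqrt{ab}).
\]
Condition on the earlier rounds, and suppose that $\nop{G_t}^2\le\Lambda_t$ and $\Lambda_t\ge\Lambda_*$. We show that $\nop{G_{t+1}}^2\le\Lambda_{t+1}$ with high probability.

A centered matrix $\xi$ with covariance at most $wI$ satisfies $\E[\xi A\xi^\top]\preceq w\,\mathrm{tr}(A)I$ for every $A\succeq0$, and so does $\xi^\top$. Hence $\E[W'^\top W']\preceq A:=G_t^\top G_t+awI_b$, and $\mathrm{tr}A\le a\Lambda_t+abw$. For $F=WW'^\top$, independence gives
\[
\E[FF^\top]\preceq G_tAG_t^\top+w\,\mathrm{tr}(A)I\preceq(\Lambda_t^2+2aw\Lambda_t+abw^2)I\preceq4\Lambda_t^2I .
\]
The matrix $F^\top F$ has the same law as $FF^\top$, and $S^2\preceq(FF^\top+F^\top F)/2$. Thus $\E S^2\preceq4\Lambda_t^2I$, while $\E S=G_tG_t^\top$.

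Let $\widehat S$ be the average of the truncated matrices. Its error in spectral norm has three sources.
\begin{itemize}
\item Since $|\T(x,L)-x|\le x^2/(4L)$, truncation moves the mean by at most $\Lambda_t/32$.
\item By Lemma \ref{lem:hoeff} with $C_3$ large, the average is within $\Lambda_t/32$ of its mean, except with probability $2ae^{-\ell}$.
\item Changing $\ell$ pairs moves the average by at most $64\Lambda_t/C_3\le\Lambda_t/32$.
\end{itemize}
So $\nop{\widehat S-G_tG_t^\top}\le\Lambda_t/8$. For a unit vector $x\perp U_{t+1}$, Weyl's inequality gives
\[
\|\bar G^\top x\|^2\le\lambda_{C_2K+1}(\widehat S)+\frac{\Lambda_t}8\le\frac{\nf G^2}{C_2K}+\frac{\Lambda_t}4\le\Lambda_{t+1},
\]
where $\lambda_j$ denotes the $j$-th largest eigenvalue.

\medskip\noindent\textit{Step 3.} (The Spectral move)
Initially $\nop{G_0}^2\le\tau^2=\Lambda_0$. By Step 2, the bound $\nop{G_t}^2\le\Lambda_t$ persists up to and including the first $t$ with $\Lambda_t<\Lambda_*$, or up to $t=\ell$. Later rounds only enlarge $U_t$. Hence $\nop{G_\ell}^2\le\max(\Lambda_*,\Lambda_\ell)$, and $\Lambda_\ell\le\tau^2/m^3\le v/m$. Since $\Delta$ has rank at most $(C_1+1)K$, the bound \eqref{eq:move} holds with cost $\chi=K(a+\sqrt{ab})\ell^2$. After the move, $a\le C_2K\ell$.

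\medskip\noindent\textit{Step 4.} (Total cost)
Every move that is used has $\chi\lesssim N$, as we now check.
\begin{itemize}
\item The entrywise move, and the Row move in cases (ii) and (iii), cost $H\ell$.
\item The Spectral move costs at most $2H\ell^2$ in case (i). In cases (ii) and (iii) it has $a\lesssim s_1$ and $\sqrt{ab}\lesssim s_1+s_2$, so it costs $O(K(s_1+s_2)\ell^2)$.
\item The Column move costs $O(s_2\sqrt{K\ell}\,\ell)$ in cases (i) and (ii). In case (iii) it costs $O(s_2\sqrt{s_1}\,\ell)=O(H\ell)$.
\end{itemize}
The matrix $G-\Pi G$ is the sum of at most three discarded parts. Choosing $C_2$ with $3\sqrt{C'/C_2}\le\theta_0$ and summing \eqref{eq:move} gives the required inequality. The rank of $\Pi$ is at most $C_2H$ in the entrywise case and at most $C_2^2K\ell s_2$ otherwise. The total failure probability is at most $C(d^2+d\ell)e^{-\ell}\le Ce^{-\ell/6}$.
\end{proof}

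\begin{proof}[Proof of Theorem \ref{thm:screen}(b)]
We bound the inner product of $\Delta$ with each term of
\[
G-\Pi G=(I-P_{S_1})GP_V+P_UG(I-P_{S_2})+P_{U^\perp}GP_{V^\perp}.
\]

\noindent\textit{Step 1.} (Discarded rows and columns)
Let $y_j$ be the squared norm of row $j$ of $GP_V$. By Lemma \ref{lem:mean}, its estimate has squared error at most $u/2$, where $u\lesssim v(K+\ell')/m$, except with probability $2e^{-\ell'}\le2e^{-\ell}s_1/d_1$. Let $F$ be the set of rows where this fails. Markov's inequality shows that, with probability at least $1-2(1+C_2)e^{-\ell}$,
\[
|F|\le s_1\qquad\text{and}\qquad\sum_{j\in F}y_j\le\nf G^2/C_2 .
\]
Outside $F$, the squared norm of the estimate lies in $[y_j/2-u,\,2y_j+u]$. By Lemma \ref{lem:select}, the sum of $y_j$ over the nonzero rows of $\Delta$ outside $S_1$ is at most
\[
\frac{\nf G^2}{C_2}+(C_1+1)\Big(\frac{8\nf G^2}{C_2}+4s_1u\Big).
\]
We have $s_1u\lesssim\nu^2$. For large $C_2$, the first term of the decomposition therefore contributes at most $\theta_0\rho\nf G/2+C\rho\nu$. The second term is symmetric.

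\medskip\noindent\textit{Step 2.} (The remaining term)
Let $M_k$ be the rank-$k$ truncated singular value decomposition of $M_*$, and let $M_k^\dagger$ be its pseudoinverse. Then $M_k=M_*M_k^\dagger M_*$. Also $P_{U^\perp}M_*=P_{U^\perp}\Delta$ and $M_*P_{V^\perp}=\Delta P_{V^\perp}$. Hence
\[
P_{U^\perp}\Delta P_{V^\perp}=P_{U^\perp}\big\{\Delta M_k^\dagger\Delta+(M_*-M_k)\big\}P_{V^\perp},
\]
which has Frobenius norm at most $\rho^2/\sigma_k+t_k$. The third term contributes at most this quantity times $\nf G$. Finally, $\mathrm{rank}\,\Pi\le C_1K(|S_1|+|S_2|)\lesssim N$.
\end{proof}

\subsection{Auxiliary Lemmas}

In a $(G,v)$-batch, for every integer $\ell\ge6$,
\begin{equation}\label{eq:few}
\Prob\big(\#\{i:g_i\ne g_i^\circ\}\ge\ell\big)\le\tbinom m\ell m^{-\ell}\le1/\ell!\le e^{-\ell}.
\end{equation}

\begin{lemma}\label{lem:mean}
There are absolute constants $c,C$ and a polynomial-time estimator $\mathrm{Mean}_\ell$, which does not use $v$, with the following property. For a $(G,v)$-batch in a space of dimension $k$ and $6\le\ell\le cm$, its output satisfies $\nf{\widehat G-G}^2\le Cv(k+\ell)/m$ with probability at least $1-2e^{-\ell}$.
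\end{lemma}

\begin{proof}
\citet[Proposition 1.6; see their Appendix A.2 for unknown scale]{dkp2020} prove the following. Take $m$ i.i.d.\ vectors with covariance $\Gamma$, and let an adversary replace a fraction $\eta$ of them, where $\eta+\ell/m$ is below an absolute constant. A polynomial-time estimator of the mean then has error $O(\sqrt{\mathrm{tr}\Gamma/m}+\sqrt{\nop\Gamma(\eta+\ell/m)})$ with probability $1-e^{-\ell}$. Take $\eta=\ell/m$ and use \eqref{eq:few}.
\end{proof}

The next lemma is the matrix Hoeffding inequality \citep[Theorem 1.3]{tropp2012}.

\begin{lemma}\label{lem:hoeff}
Let $S_1,\dots,S_k$ be independent, centered, symmetric $a\times a$ matrices with $\nop{S_i}\le L$. Then $\Prob(\nop{k^{-1}\sum_iS_i}\ge t)\le2a\exp\{-kt^2/(8L^2)\}$.
\end{lemma}

\begin{lemma}\label{lem:select}
Let $y_j\ge0$, and suppose $y_j/2-u\le\hat y_j\le2y_j+u$ for all $j\notin F$, where $|F|\le k/2$. If $S$ indexes the $k$ largest $\hat y_j$, then $y_j\le8k^{-1}\sum_iy_i+4u$ for all $j\notin S\cup F$.
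\end{lemma}

\begin{proof}
If such a $j$ exists, then $|S\setminus F|\ge k/2$. So some $l\in S\setminus F$ has $y_l\le2k^{-1}\sum_iy_i$. Then $y_j\le2(\hat y_j+u)\le2(\hat y_l+u)\le4y_l+4u$.
\end{proof}

Bounds of the following type are standard for hard thresholding. We include a proof.

\begin{lemma}\label{lem:ht}
For every $W$ and every integer $c\ge2$, $\nf{\cH_c(W)-M_*}\le\{1+(c-1)^{-1/2}\}^3\nf{W-M_*}$. For $c=1$ the same holds with the factor $8$.
\end{lemma}

\begin{proof}
Each of the three operations is a nearest-point map onto a set containing $M_*$. So it at most doubles the error, which settles $c=1$.

For $c\ge2$, consider one operation with input $W$, and put $\varepsilon=\nf{W-M_*}$ and $u=(c-1)^{-1/2}$. For rows or rank, the discarded part is $R=QW$ for an orthogonal projector $Q$. Columns are symmetric to rows. If any row is discarded, at least $(c-1)s_1$ kept rows are zero in $M_*$, so every row of $R$ has norm at most $u\varepsilon/\sqrt{s_1}$. For rank, the Eckart--Young theorem gives $\nop R\le u\varepsilon/\sqrt K$. In both cases
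\[
\ip R{M_*}=\ip R{QM_*}\le u\varepsilon\nf{QM_*}\le u\varepsilon(\nf R+\varepsilon).
\]
Therefore $\nf{W-R-M_*}^2=\varepsilon^2-\nf R^2+2\ip R{M_*}\le(1+u)^2\varepsilon^2$.
\end{proof}

\section{Matrix Trace Regression}

\subsection{Proof of Convergence}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $C_2,C_3,C_4$ from Theorem \ref{thm:screen}, then $C_0$ from Theorem \ref{thm:step}, and then $C_5$.

\medskip\noindent\textit{Step 1.} (Sample sizes and probabilities)
The algorithm uses at most $15Jm_0+10\sum_in/(40i^2)<n$ observations. We have $\ell_i\le\ell_0$ and $N_i\le(s_1+s_2)(K+2\ell_0)\le N_0$. So $n\ge C\bar H$ implies \eqref{eq:params} at every step. Each step uses fresh data, and we apply Theorems \ref{thm:step} and \ref{thm:screen} conditionally on the past. For large $C_5$, their conclusions all hold outside an event of probability
\[
C\Big(Je^{-\ell_0/6}+\sum_{i\ge1}e^{-\ell_i/6}\Big)\le\delta .
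\]

Let $p_i=p(N_i,m_i)$, $r_1=r(\bar H)$, $r_2=r(D_\delta)$ and $\kappa=1-\alpha/4$. The function $p(N,m)$ is nondecreasing in $N$ and nonincreasing in $m$, and $N_0/m_0\lesssim\bar H/n$. If $n\ge C(J\bar H)^\zeta$, then $m_0\ge C_0N_0^\zeta$. Hence
\begin{equation}\label{eq:p0}
\sigma_ep_i^\gamma\le\sigma_ep_0^\gamma\lesssim r_1 .
\end{equation}
For $i\ge1$ we have $N_i\lesssim D_\delta\log(2i)$ and $m_i\ge n/(40i^2)$, so $N_i/m_i\lesssim i^3D_\delta/n$. If $n\ge C(JD_\delta)^\zeta$, then $m_i\ge m_0\ge C_0N_i^\zeta$, because $\zeta>1$. Thus $\sigma_ep_i^\gamma\lesssim i^2r_2$ in every case, and
\begin{equation}\label{eq:sum}
\sum_{i=1}^J\kappa^{i-1}\sigma_ep_i^\gamma\lesssim r_2 .
\end{equation}
The choice of $J$ gives $\kappa^J(\nf{M_*}+\sigma_e)\le\sigma_e/n\le\min(r_1,r_2)$, and $r_1\le\sigma_e$. Write $\rho_j=\nf{M^{(j)}-M_*}$.

\medskip\noindent\textit{Step 2.} (Initialization)
Iterating Theorem \ref{thm:step} with $h=0$ and using \eqref{eq:p0} gives $\rho_1\lesssim r_1$.

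\medskip\noindent\textit{Step 3.} (Refinement)
For every $k$ with $\sigma_k>0$, step $i$ takes an error $\rho$ to an error
\[
\rho^+\le(1-\alpha/2)\rho+C_6(\sigma_ep_i^\gamma+\rho^2/\sigma_k+t_k).
\]
By \eqref{eq:p0}, we can choose $C_7$ with $\rho_1\le C_7r_1$ and $C_6(\sigma_ep_i^\gamma+r_1)\le\alpha C_7r_1/4$ for all $i$. Let $k\ge0$ be the number of singular values of $M_*$ above $4C_6C_7r_1/\alpha$.

Suppose $t_k\le r_1$. If $\rho\le C_7r_1$, then $C_6\rho^2/\sigma_k\le\alpha\rho/4$, and so
\[
\rho^+\le\kappa\rho+C_6(\sigma_ep_i^\gamma+t_k)\le C_7r_1 .
\]
By induction this recursion holds throughout the phase, and \eqref{eq:sum} gives $\rho_2\lesssim r_2+t_k$. If instead $t_k>r_1$, we use $\rho_1\lesssim r_1$. In both cases,
\[
\min(\rho_1,\rho_2)\lesssim r_2+\min(r_1,t_k).
\]

\noindent\textit{Step 4.} (Aggregation)
The iterates of the third phase lie in the affine span of $M^{(1)}$ and $M^{(2)}$. The matrix $\Delta-\Pi_0\Delta$ is the same at all points of this set, so its norm is at most $h=\min(\rho_1,\rho_2)$. Hence $\Pi_0$ is $h$-accurate. Theorem \ref{thm:step} and \eqref{eq:sum} give $\rho_3\lesssim r_2+h$. Lemma \ref{lem:ht} with $c=1$ now proves \eqref{eq:main}. All operations are sorting, matrix products, eigendecompositions or calls to $\mathrm{Mean}_\ell$, so the running time is polynomial.
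\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sym}]
Step 1 in the proof of Proposition \ref{prop:clip} is unchanged when $C_0\ge1/p$. Take $g^\circ=g$ and $v=\tau^2$. Symmetry gives $\E[\T(E,\tau)Z]=0$ and $\Prob(|E|>\tau)\le2\Prob(|z+E|>\tau)\le8p$. The quantity $|\T(z+E,\tau)-\T(E,\tau)-z|$ is at most $|z|$, and it vanishes unless $|E|$ or $|z+E|$ exceeds $\tau$. Hence $\nf{G-\Sigma\Delta}\le B^2\rho(12p)^{1-2/q}$. Also $\tau\le4(\sigma_e+\rho)/p$. Choosing $p$ small and then $C_0$ large gives \eqref{eq:stab} with $\sqrt{N/m}$ in place of $p^\gamma$. The remaining proofs apply with this substitution.
\end{proof}

\subsection{Minimax Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
Let $\pi\in(0,1/2]$, $\bar\sigma=\sigma_e/3$ and $\rho=\bar\sigma\pi^\gamma$. Let $M_0$ have its first $K$ diagonal entries equal to $\varrho$ and all other entries zero.

\medskip\noindent\textit{Step 1.} (A family of models)
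For $\nf\Delta\le\rho$, put $z=\ip Z\Delta$ and $p=\min\{1,\pi\max(1,|z|/\rho)^{1/\gamma}\}$. Let $Y=\ip Z{M_0}+\xi$, where
\[
\xi\mid Z\ \sim\ (1-p)\delta_0+p\,N(z/p,\ \bar\sigma^2p^{2\gamma-2}).
\]
Then $M_*=M_0+\Delta$, and $E=\xi-z$ has conditional mean zero. If $p=1$, then $E$ is conditionally $N(0,\bar\sigma^2)$. If $p<1$, then $|z|\le\bar\sigma p^\gamma$, and the conditional $L^{1+\epsilon}$ norm of $E$ is at most $|z|p^{-\gamma}+\bar\sigma+|z|\le\sigma_e$.

Let $w=p/\pi\ge1$ and $x=z/\rho$. Given $Z$, the Kullback--Leibler divergence to the model with $\Delta=0$ is at most
\[
\frac{(p-\pi)^2}{\pi(1-\pi)}+p\Big(\log w+\frac{x^2}{2w^2}\Big)\le\pi(3w^2+x^2).
\]
Here $x$ is Gaussian with variance at most one, and $w\le\max(1,|x|)^{1/\gamma}$. So the divergence for $n$ observations is at most $C_\epsilon n\pi$.

\medskip\noindent\textit{Step 2.} (Packing)
We have $M_0+\Delta\in\cM_1$ if $\Delta$ is supported on the leading $s_1\times K$ block. This also holds if $\Delta$ has at most $s_1-K$ nonzero entries, all in the first column and below row $K$. Within the ball of radius $\rho$, the volume bound gives a $\rho/2$-separated set of the first kind with at least $2^{Ks_1}\ge4$ elements. The Varshamov--Gilbert bound gives a $c\rho$-separated set of the second kind with log-cardinality at least $cs_1\log(d_1/s_1)$, since $s_1\ge2K$. The same constructions apply to columns.

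The largest of these four sets has at least four elements and log-cardinality at least $cD$. Take $\pi=c'_\epsilon D/n$ with $c'_\epsilon$ small. By Fano's inequality, every estimator has error at least $c\rho/2$ with probability at least $1/4$ at some element of this set. Weyl's inequality gives $|\sigma_k-\varrho|\le\rho$.
\end{proof}

\subsection{Computational Lower Bound}

\begin{proof}[Proof of Theorem \ref{thm:hard}]
Fix $0<\eta<\min(c,\iota)/10$, and let $w=n^{-\eta}$ and $R=\lceil4/\eta\rceil$. All statements below are for large $n$, and $C_R$ depends only on $R$. Put $a_0=\min(s_1,\sqrt{d_1})$ and $b_0=\min(s_2,\sqrt{d_2})$. Expanding the minima shows that $H=a_0b_0\min(K,s_1/a_0,s_2/b_0)$. Define
\[
a=\lfloor wa_0\rfloor,\quad b=\lfloor wb_0\rfloor,\quad k=\Big\lfloor\frac H{a_0b_0}\Big\rfloor,\quad\pi=\frac{w^2kab}n,\quad\rho=\rho_n=w^2\pi^\gamma .
\]
Then $1\le k\le\min(K,a_0)$, $ka\le s_1$ and $kb\le s_2$. Also $w^2H/8\le kab\le w^2H$, so $\pi\le w^4$ and $\rho\ge n^{-\iota}(H/n)^\gamma$. Assumption \ref{as:pc} applies to $(a,b)$. We suppose that an estimator as in the theorem exists, and build a test from it.

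\medskip\noindent\textit{Step 1.} (A nearly linear model)
Let $u\in\cM_1$ have unit norm. Let $I$ equal each of $1,\dots,R$ with probability $\pi$, and $0$ with probability $\pi_0=1-R\pi$. Given $I$, draw $t\sim N(0,Iw)$. Set
\[
Z=tu+\text{a standard Gaussian matrix},\qquad Y=y_It,
\]
where $y_0=0$ and, for $1\le j\le R$, the number $y_j$ solves
\[
\pi y_j\frac{jw}{1+jw}=\rho\Big\{\pi-\pi_0(-1)^j\binom Rj\Big\}.
\]
The law of $Z$ is a mixture of centered Gaussian laws whose covariances have spectrum in $[1,2]$. It therefore meets the conditions of the theorem.

Let $x=\ip Zu$. Write $\phi_v$ for the $N(0,v)$ density, and put $f_j=\phi_{1+jw}$ and $f=\pi_0f_0+\pi\sum_{j\ge1}f_j$. Given $Z$ and $I=j$, the variable $t$ is Gaussian with mean $jwx/(1+jw)$ and variance $jw/(1+jw)$. Hence
\[
\E[Y\mid Z]=\rho x-\frac{\rho x\,\pi_0}{f(x)}\sum_{j=0}^R(-1)^j\binom Rjf_j(x).
\]
The sum is an $R$-th finite difference of $v\mapsto\phi_v(x)$ with step $w$. For $|x|\le\log n$ and $1\le v\le1+Rw$, we have $\phi_v(x)\le2f_0(x)$ and $|\partial_v^R\phi_v(x)|\le C_R(1+|x|)^{2R}\phi_v(x)$. Since $w^R\le n^{-4}$, it follows that
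\[
|\E[Y\mid Z]-\rho x|\le n^{-3}\qquad\text{when }|x|\le\log n .
\]

\noindent\textit{Step 2.} (An exactly linear model)
Define $Y^*=\rho x$ if $|x|>\log n$. Otherwise let $Y^*=Y+\chi n^2(\rho x-\E[Y\mid Z])$, where $\chi$ is an independent Bernoulli$(n^{-2})$ variable. Then $\E[Y^*\mid Z]=\ip Z{\rho u}$ and $\Prob(Y^*\ne Y)=o(1/n)$.

The noise $Y^*-\rho x$ is zero when $|x|>\log n$. For $|x|\le\log n$ and $j\ge1$, we have
\[
\Prob(I=j\mid Z)\le4\pi,\qquad\E[t^2\mid Z,I=j]\le1,\qquad|y_j|\le C_R\rho/(\pi w).
\]
So the conditional $L^{1+\epsilon}$ norm of the noise is at most
\[
C_R\pi^{1-\gamma}\frac{\rho}{\pi w}+\frac1n+\rho\log n=C_Rw+\frac1n+\rho\log n\le1 .
\]
Thus $(Z,Y^*)$ is an admissible model with $M_*=\rho u$. The laws of $n$ copies of $(Z,Y)$ and of $(Z,Y^*)$ differ by $o(1)$ in total variation, uniformly in $u$.

\medskip\noindent\textit{Step 3.} (Gaussianization and cloning)
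Let $\Omega_1$ be the indicator matrix of the planted block, with $\Omega_1=0$ under the null. Let $\psi_1$ be the density of $N(\sqrt2w,1)$ conditioned on $[-\log n,\log n]$. Then $\psi_0=2\phi_1-\psi_1$ is also a density, and both can be sampled by rejection from $\phi_1$. Replace each input entry equal to $j\in\{0,1\}$ by a draw from $\psi_j$. Up to $o(1)$ in total variation, the result $W_0$ is $\sqrt2w\Omega_1$ plus standard Gaussian noise.

With a fresh standard Gaussian matrix $\Gamma$, form $W_\pm=(W_0\pm\Gamma)/\sqrt2$. Given $\Omega_1$, these are independent, and each is $w\Omega_1$ plus standard Gaussian noise. Draw independent uniform $a\times b$ blocks with indicators $\Omega_2,\dots,\Omega_k$. Put
\[
\mu=\sum_{j=1}^k\Omega_j,\qquad W=W_++w\sum_{j\ge2}\Omega_j .
\]
Then $W$ is $w\mu$ plus standard Gaussian noise, and $\mu\in\cM_1$.

\medskip\noindent\textit{Step 4.} (The test)
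Under the alternative, $\nf\mu^2$ is an integer in $[kab,k^2ab]$. For each integer $h$ in this range, do the following.

Draw $(I_i,t_i)_{i\le n}$ as in Step 1, and let $\xi_i=t_i/(w\sqrt h)$. Skip this $h$ if $\|\xi\|_2>1$. This has probability $o(1)$, because $\E\|\xi\|_2^2\le R^2w$. Otherwise, with fresh standard Gaussian matrices $\Gamma_1,\dots,\Gamma_n$, set
\[
Z_i=\xi_iW+\sum_{l=1}^n\big[(\mathrm{Id}-\xi\xi^\top)^{1/2}\big]_{il}\Gamma_l,\qquad Y_i=y_{I_i}t_i .
\]
Run the estimator, within its time bound, to get $\widehat M$, and let $\hat\mu=\sqrt h\,\widehat M/\rho$. Let $\widehat\Omega$ be the set of entries at which $\hat\mu-\sum_{j\ge2}\Omega_j$ exceeds $1/2$. Reject the null if, for some $h$, the sum of $W_-$ over $\widehat\Omega$ exceeds $|\widehat\Omega|^{1/2}\log n$.

The test runs in polynomial time. Under the null, $W_-$ is standard Gaussian and independent of all the sets $\widehat\Omega$. A union bound over $h$ shows that the test rejects with probability $o(1)$.

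\medskip\noindent\textit{Step 5.} (Power)
Under the alternative, consider $h=\nf\mu^2$ and $u=\mu/\sqrt h$. Given the blocks and the $(I_i,t_i)$, the matrices $Z_i-t_iu$ are independent and standard Gaussian. At a cost of $o(1)$, we may therefore assume that, given the blocks, the data follow the model of Step 2 and are independent of $W_-$. The event $\mathcal E=\{\nf{\hat\mu-\mu}\le\sqrt h/100\}$ then has probability at least $0.9$.

Let $F$ be the set of entries at which $|\hat\mu-\mu|\ge1/2$. On $\mathcal E$ we have $|F|\le h/2500$, and hence $\ip{1_F}\mu\le h/50$. The law of the data depends on the blocks only through their sum. So the joint law of $(\Omega_1,\dots,\Omega_k,\hat\mu)$ is invariant under permutations of the blocks. Also
\[
\E h=kab+k(k-1)\frac{a^2b^2}{d_1d_2}\le2kab .
\]
Therefore
\[
\E\big[\ip{1_F}{\Omega_1}1_{\mathcal E}\big]=\frac1k\E\big[\ip{1_F}\mu1_{\mathcal E}\big]\le\frac{ab}{25}.
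\]
By Markov's inequality, with probability at least $0.9-0.08-0.1=0.72$, the event $\mathcal E$ holds, $\ip{1_F}{\Omega_1}\le ab/2$, and $h\le20kab$.

Outside $F$, the set $\widehat\Omega$ agrees with the planted block. On the event above it thus contains at least $ab/2$ planted entries, and $|\widehat\Omega|\le ab+|F|\le2kab$. The sum of $W_-$ over $\widehat\Omega$, divided by $|\widehat\Omega|^{1/2}$, is then conditionally Gaussian with variance one and mean at least
\[
w\sqrt{\frac{ab}{8k}}\ge w^2\sqrt{\frac{b_0}{32}}\ge\frac{n^{c/4-2\eta}}6\gg\log n .
\]
The two error probabilities therefore sum to at most $0.28+o(1)$. This contradicts Assumption \ref{as:pc}.
\end{proof}

\end{document}
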